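# Monotone Flows Halve Residual Depth with Padding but Not Without It

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual and monotone blocks for normalizing flows are built from the same $L$-Lipschitz networks. Ahn et al. proved that one monotone block is strictly more expressive than one residual block. We measure this advantage at arbitrary depth. With zero padding, every bi-Lipschitz map has a length $\ell$ such that its residual depth is $\ell/\operatorname{artanh}L+O(1)$ and its monotone depth is $\ell/(2\operatorname{artanh}L)+O(1)$, with errors bounded by an absolute constant. For $L\ge1/2$, any $k$ residual blocks can be replaced by $\lceil k/2\rceil+1$ monotone blocks, and the extra block cannot be removed. Without padding, halving fails for every $L$ and every dimension $n\ge2$, and the guaranteed saving vanishes as $L\to1$. For $L\ge0.7$, halving still holds on datasets of size exponential in the dimension.

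## 1 Introduction

ResNet-based normalizing flows [2, 3] ensure invertibility by bounding the Lipschitz constant of each residual branch by some $L<1$. This limits what one block can do, so complicated maps need many blocks.

Ahn et al. [1] proposed using the same branch as the Cayley operator of a monotone map. Their main result, Theorem 4, shows that the resulting class strictly contains both the residual blocks and their inverses. However, it compares single blocks. For deep networks it shows that the monotone formulation is never worse, but it does not say how many blocks are saved.

In this paper we compare the formulations at every depth. Our contributions are the following.

- We determine the padded depth of every bi-Lipschitz map, in each formulation, up to an additive constant independent of the map, the dimension and $L$. In particular, monotone blocks halve the depth of every map, up to such a constant.
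- For $L\ge1/2$ we find the optimal additive term, which is one block.
- We prove that without padding the factor two is an upper limit, and that it cannot be guaranteed in any dimension $n\ge2$.
- We recover halving without padding on exponentially large datasets.

## 2 Preliminaries

**Residual and monotone formulations.** Let $0<L<1$, and let $G$ range over the maps $\mathbb R^n\to\mathbb R^n$ with $\mathrm{Lip}(G)\le L$. The three classes of [1] are
$$\mathcal R_L=\{\mathrm{Id}+G\},\qquad \mathcal I_L=\{(\mathrm{Id}+G)^{-1}\},\qquad \mathcal M_L=\Big\{\big(\tfrac{\mathrm{Id}+G}{2}\big)^{-1}-\mathrm{Id}\Big\}.$$
Theorem 4 of [1] states that
$$\mathcal I_L=\tfrac1{1-L^2}\mathcal R_L,\qquad \mathcal M_L=\tfrac{1+L^2}{1-L^2}\mathcal R_{2L/(1+L^2)},\qquad \mathcal R_L,\ \mathcal I_L\subsetneq\mathcal M_L. \tag{1}$$
We drop the $C^2$ assumption of [1], which plays no role in the proof of (1). Mollifying each $G$ restores smoothness with the same $L$ and an arbitrarily small uniform error.

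**Lipschitz extension.** Kirszbraun's theorem [6] states that a 1-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a 1-Lipschitz extension to the whole space.

**Zero padding.** A padded network [5] appends zeros to its input and acts on a larger space $\mathbb R^{n'}$. It has to represent the target only on the padded inputs.

## 3 Chains of blocks

### 3.1 Motivation from the single-block theorem

For $b>0$, define
$$Q_b(p,q)=|p|^2+|q|^2-2\cosh b\,\langle p,q\rangle=\langle q-e^bp,\;q-e^{-b}p\rangle .$$
This form is symmetric, is additive over orthogonal components, and vanishes when $q=e^{\pm b}p$. The condition $Q_b(p,q)\le0$ is equivalent to $|q-(\cosh b)p|\le(\sinh b)|p|$. If $|q|=e^u|p|\ne0$ and $v$ is the angle between $p$ and $q$, it reads
$$\cosh u\le\cosh b\,\cos v. \tag{2}$$
It therefore weakens as $b$ grows, and it implies $|u|\le b$ and $v\le\operatorname{gd}b:=\arccos(1/\cosh b)$.

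**Definition 1.** A *$b$-block* is a map $F:\mathbb R^n\to\mathbb R^n$ with $Q_b(\xi-\xi',F(\xi)-F(\xi'))\le0$ for all $\xi,\xi'$.

Throughout, we write
$$a=\operatorname{artanh}L,\qquad \theta=\operatorname{gd}a=\arcsin L,\qquad \phi=\operatorname{gd}2a=2\arctan L .$$
By (1), $\mathcal R_L$ and $\mathcal I_L$ are scalar multiples of the class of $a$-blocks, and $\mathcal M_L$ is the class of $2a$-blocks. This suggests that one monotone block is worth two residual blocks. The next example shows the difficulty.

**Example 1.** Two $a$-blocks can rotate a vector by $2\theta$. One $2a$-block can rotate it only by $\phi<2\theta$.

### 3.2 Splitting and merging

**Definition 2.** A *$b$-chain* on a set $X$ is a sequence of maps $x_0,\dots,x_k:X\to\mathbb R^{n'}$ whose increments satisfy $Q_b(x_i,x_{i+1})\le0$.

Here and below, a map that appears inside a norm or a quadratic form stands for its increment between an arbitrary fixed pair of points. All our constructions take linear combinations of maps, so they act in the same way on increments.

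**Lemma 1.** For every $b$-chain there are $b$-blocks $F_i$ on $\mathbb R^{n'}$ with $x_{i+1}=F_i\circ x_i$.

*Proof.* The rule $x_i(\xi)\mapsto(x_{i+1}(\xi)-\cosh b\;x_i(\xi))/\sinh b$ is well defined and 1-Lipschitz. Extend it to a map $G$, and take $F_i=\cosh b\;\mathrm{Id}+\sinh b\;G$. ∎

**Lemma 2 (splitting).** Let $Q_b(p,q)\le0$ and $x(t)=(\sinh(b-t)\,p+\sinh t\;q)/\sinh b$. Then $|\dot x|\le|x|$, and $Q_{t'-t}(x(t),x(t'))\le0$ for $0\le t<t'\le b$.

*Proof.* Write $x(t)=e^tP+e^{-t}R$. Then
$$|\dot x|^2-|x|^2=-4\langle P,R\rangle,\qquad Q_{t'-t}(x(t),x(t'))=-4\sinh^2(t'-t)\langle P,R\rangle.$$
The case $(t,t')=(0,b)$ gives $\langle P,R\rangle\ge0$. ∎

**Lemma 3 (merging).** If a piecewise $C^1$ path satisfies $|\dot x|\le s|x|$ on an interval of length at most $\operatorname{gd}(b)/s$, then its endpoints $p,q$ satisfy $Q_b(p,q)\le0$.

*Proof.* Reparametrize so that $|\dot x|\le|x|$ on $[0,g]$, where $g=\operatorname{gd}b<\pi/2$. By Wirtinger's inequality, the integral $\int_0^g(|\dot x|^2-|x|^2)$ is minimized, for the given endpoints, by the solution of $\ddot x=-x$. The minimum equals $\cot g\cdot Q_b(p,q)$, and our path has a nonpositive integral. ∎

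## 4 Expressive power

As in [1], we do not charge for scalar multiples. We also allow translations and orthogonal maps, noting that a final rotation does not change a standard Gaussian base density. Conjugation by any such similarity preserves $b$-blocks, so all similarities can be moved to the end of a network.

**Definition 3.** Let $X\subseteq\mathbb R^n$ have at least two points, and let $F:X\to\mathbb R^n$ be bi-Lipschitz. The *depth* $D_b(F)\in\{0,1,\dots,\infty\}$ is the least number of $b$-blocks whose composition equals $F$ on $X$, up to a final similarity. The *padded depth* $\bar D_b(F)$ is the least depth of $(\xi,0)\mapsto(F(\xi),0)$ in any $\mathbb R^{n'}$ with $n'\ge n$.

Thus the residual and inverse residual formulations both have depth $D_{\mathcal R}=D_a$, and the monotone formulation has depth $D_{\mathcal M}=D_{2a}$. Lemmas 1–3 give, with or without padding,
$$D_b\le\lceil b'/b\rceil\,D_{b'},\qquad D_b\le\lceil b'D_{b'}/\operatorname{gd}b\rceil . \tag{3}$$

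We first treat padded networks. Let $\kappa=\mathrm{Lip}(F)\,\mathrm{Lip}(F^{-1})$ be the distortion of $F$, and define its *length* by $\ell(F)=\inf_{b>0}b\bar D_b(F)$.

**Theorem 1.** There is an absolute constant $C$ such that the following hold for all $n$, all bi-Lipschitz $F$ and all $0<L<1$.

(i) We have $\frac12\log\kappa\le\ell(F)\le\frac12\log\kappa+\frac\pi2$, and
$$0\le\bar D_{\mathcal R}(F)-\frac{\ell(F)}{\operatorname{artanh}L}\le C,\qquad 0\le\bar D_{\mathcal M}(F)-\frac{\ell(F)}{2\operatorname{artanh}L}\le C .$$

(ii) We have
$$\lceil\bar D_{\mathcal R}(F)/2\rceil\le\bar D_{\mathcal M}(F)\le\lceil\bar D_{\mathcal R}(F)/2\rceil+C.$$
If $L\ge1/2$, then $C$ can be replaced by $1$ in this inequality.

(iii) Let $n\ge2$ and let $k\ge2$ be even. Among the maps with $D_{\mathcal R}=\bar D_{\mathcal R}=k$, one has $\bar D_{\mathcal M}=k/2$ and another has $\bar D_{\mathcal M}\ge k/2+1$.

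*Proof.* See Appendices A.1–A.4.

In particular, for $L\ge1/2$, $n\ge2$ and even $k\ge2$, padded monotone flows of depth $m$ contain all residual flows of depth $k$ if and only if $m\ge k/2+1$.

The hardest part is the uniformity as $L\to0$. Estimating depth by distortion alone leaves an error of order $1/L$, and merging blocks by Lemma 3 loses about $kL^2$ blocks. We avoid both losses by filtering the hidden states and storing the filter's errors in the padded coordinates.

We now remove the padding. Let $m_n(k)$ be the largest monotone depth of a map $\mathbb R^n\to\mathbb R^n$ with residual depth at most $k$. This sequence is subadditive, so $\rho_n(L)=\lim_k m_n(k)/k$ exists.

**Theorem 2.** Let $0<L<1$.

(i) Every $F$ satisfies $D_{\mathcal M}\le D_{\mathcal R}\le2D_{\mathcal M}$. The factor two is attained at every monotone depth in every dimension.

(ii) We have $\rho_1(L)=\frac12$, whereas for every $n\ge2$,
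$$\frac12<\rho_n(L)\le\min\Big\{1,\frac{\operatorname{artanh}L}{2\arctan L}\Big\}.$$

(iii) We have $\rho_n(L)\ge\frac2\pi\arcsin L$ for $n\ge2$, and $\rho_2(L)\ge\frac{\arcsin L}{2\arctan L}$.

*Proof.* See Appendix A.5.

At $L=0.98$, for example, the worst-case saving on deep unpadded networks is below $13\%$ in every dimension $n\ge2$. This obstruction does not appear on datasets of moderate size.

**Theorem 3.** For each $L\ge0.7$ there is $c_L>0$ such that, if $X\subset\mathbb R^n$ has at most $e^{c_Ln}$ points, then every injective $F:X\to\mathbb R^n$ satisfies
$$\lceil D_{\mathcal R}(F)/2\rceil\le D_{\mathcal M}(F)\le\lceil D_{\mathcal R}(F)/2\rceil+1 .$$

*Proof.* See Appendix A.6.

## 5 Related work

**Depth of invertible networks.** The closest result is (1). Lu et al. [4] identified their implicit block with a composition of two strongly monotone maps, with no fixed bound $L<1$. Zhang et al. [5] introduced the use of padding to represent Lipschitz homeomorphisms by invertible residual networks, with depth linear in the Lipschitz constant. Appendices A.1 and A.2 borrow their idea of storing the target in the new coordinates and making the middle layers linear.

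Bartlett et al. [7] factor smooth maps into near-identity maps. Cheng et al. [8] describe minimal flow time as a geodesic distance, and $\ell(F)$ is a quantity of this kind. Wang et al. [9] build bi-Lipschitz networks from monotone and orthogonal layers. To our knowledge, no earlier work determines the depth up to a bounded error, or compares the formulations of [1] at all depths.

**Operator geometry.** Describing operator classes by discs, and deriving composition rules from them, is standard [10, 11]. Lemma 3 is related to the subadditivity of angles along a cascade [12]. Combining shifted quadratic constraints with nonnegative weights, as in Appendix A.3, is the multiplier method of robust control [13]. Spirals were used to bound the number of bi-Lipschitz factors by Freedman and He [14], and in higher dimensions by Gutlyanskiĭ and Martio [15]. Our lower bound uses a spiral of the same kind.

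## 6 Conclusion

We extended the single-block comparison of [1] to arbitrary depth. With padding, one length determines the depth of a map in every formulation up to an absolute constant, and monotone blocks are worth twice as much as residual blocks. Without padding, winding prevents this gain in every dimension above one.

## A Proofs and derivations

**Overview.** The lower bound in Theorem 1(ii) is the first inequality in (3). Appendices A.1–A.3 prove the upper bound, and A.4 completes Theorem 1. Appendices A.5 and A.6 treat unpadded networks.

By Lemma 1 it suffices to construct chains. The case of depth zero is trivial. Otherwise, after adding an identity block if necessary, we start from an $a$-chain $x_0,\dots,x_k$ with $k=2r\ge2$. Put
$$\mu=\frac{\cosh a}{\cosh2a}=\frac{\sqrt{1-L^2}}{1+L^2}.$$

### A.1 Halving for $L\ge1/2$

In this range $2\mu^2\le24/25<1$. Let $x=x_1$, $y=x_{k-1}$ and $T=(k-2)a$, so that $e^{-T}|x|\le|y|\le e^T|x|$. Define $w_0=(x_0,0)$, $w_{r+1}=(0,x_k)$ and
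$$w_j=\mu\big(e^{-2a(j-1)}x,\;e^{2a(j-1)-T}y\big),\qquad1\le j\le r .$$
For $1\le j<r$, each component is multiplied by $e^{\pm2a}$, so $Q_{2a}(w_j,w_{j+1})=0$. For the first step,
$$Q_{2a}(w_0,w_1)=|x_0|^2+\mu^2\big(|x|^2+e^{-2T}|y|^2\big)-2\cosh a\,\langle x_0,x\rangle\le Q_a(x_0,x_1)\le0 .$$
Since $w_r=\mu(e^{-T}x,y)$, the last step is symmetric. Exchanging the two coordinate groups is orthogonal, so $\bar D_{2a}\le r+1$. ∎

### A.2 Bounds in terms of distortion

Now let $T=\frac12\log\kappa$. A composition of $m$ $b$-blocks has distortion at most $e^{2mb}$, so $b\bar D_b\ge T$.

Let $x$ be the inclusion of $X$, and let $y$ be the multiple of $F$ with $e^{-T}|x|\le|y|\le e^T|x|$. Join $(x,0)$ to $(0,y)$ by three paths:

1. $(\cos t\;x,\ \sin t\;e^{-T}y)$ for $0\le t\le\pi/4$;
2. $2^{-1/2}(e^{-t}x,\ e^{t-T}y)$ for $0\le t\le T$;
3. $(\sin t\;e^{-T}x,\ \cos t\;y)$ for $t$ decreasing from $\pi/4$ to $0$.

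Each path $w$ satisfies $|\dot w|\le|w|$. For the first, $|\dot w|^2-|w|^2=\cos2t\,(e^{-2T}|y|^2-|x|^2)\le0$, and the third is symmetric. The second can be cut into $b$-steps of duration at most $b$. Lemma 3 handles the other two, giving
$$\bar D_b\le\lceil T/b\rceil+2\lceil\pi/(4\operatorname{gd}b)\rceil . \tag{4}$$
Letting $b\to0$ gives $T\le\ell(F)\le T+\pi/2$. Also, (4) and $T\le a\bar D_a$ prove Theorem 1(ii) whenever $a$ exceeds any fixed positive constant. ∎

### A.3 Halving for small $L$

Assume that $a$ is below a sufficiently small absolute constant. In this section, $K$ denotes absolute constants that may change from line to line. Set
$$N=\lceil1/a\rceil,\qquad\varepsilon=30a^2 .$$
If $r\le2N$, then (3) and $\operatorname{gd}2a\ge2a(1-Ka^2)$ give $\bar D_{2a}\le r+K$. So assume $r>2N$.

Let $z$ be the shift, $(zx)_i=x_{i+1}$, and put
$$p=(z-e^a)x,\qquad q=(z-e^{-a})x,\qquad d=(z-e^{-a})p=(z-e^a)q .$$
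The chain condition is $\langle p_i,q_i\rangle\le0$.

**Step 1: error terms.** Call a sequence $h$ an *error term* if $h=f(z)p=g(z)q$, where $f,g$ are Laurent polynomials with exponents in $[-N-1,N+1]$ and with absolute coefficient sums at most $K$.

If $f$ meets these bounds and $f(e^{-a})=0$, then $f(z)p$ is an error term. Indeed, since $p=q-2\sinh a\;x$, we may take
$$g=f-2\sinh a\,\frac{f}{z-e^{-a}}.$$
The quotient has at most $2N+2$ coefficients, each at most $K$, and $N\sinh a\le K$. Likewise, $g(z)q$ is an error term if $g$ meets the bounds and $g(e^a)=0$.

The inequality $|p_i|^2+2\sinh a\,\langle p_i,x_i\rangle=\langle p_i,q_i\rangle\le0$ gives
$$|x_{i+1}|^2\le e^{2a}|x_i|^2-\coth a\,|p_i|^2.$$
Telescoping, and then repeating the argument for the reversed chain, we obtain
$$\sum_ie^{-2ai}|p_i|^2\le Ka|x_0|^2,\qquad\sum_ie^{-2a(k-i)}|q_i|^2\le Ka|x_k|^2 . \tag{5}$$

**Step 2: the filter.** Define
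$$\Lambda_1(z)=1+\varepsilon(z^N-2+z^{-N}),\qquad\Lambda(z)=\frac{z+2\cosh2a+z^{-1}}{4\cosh^2a}\,\Lambda_1(z)=\sum_s\lambda_sz^s .$$
The nine nonzero coefficients $\lambda_s$ are positive and sum to one. Those with $|s|>1$ are at most $\varepsilon$. Next define
$$A_0=\frac{e^{3a/2}+e^{-3a/2}z^{-1}}{4\cosh^2a},\qquad B_0=\frac{e^{-3a/2}+e^{3a/2}z^{-1}}{4\cosh^2a},$$
$$A=A_0\Lambda_1(e^az),\qquad B=B_0\Lambda_1(e^{-a}z),\qquad\omega=\mu/\Lambda_1(e^{2a}).$$
Direct multiplication gives
$$(z+e^a)A=e^{a/2}\Lambda(e^az),\qquad(z+e^{-a})B=e^{-a/2}\Lambda(e^{-a}z). \tag{6}$$
Since $\Lambda_1(e^{2a})=1+4\varepsilon\sinh^2(aN)\ge1+5\varepsilon$, we have $1-\omega\ge\varepsilon$. Also, $\omega\to1$ as $a\to0$. The filtered states are
$$y=\Big((A+B)x,\ \sqrt{\tfrac{1+\omega}{1-\omega}}\,(A-B)x\Big).$$

Expanding $Q_{2a}(y_i,y_{i+2})=\langle y_{i+2}-e^{2a}y_i,\;y_{i+2}-e^{-2a}y_i\rangle$ and using (6) gives the identity
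$$Q_{2a}(y_i,y_{i+2})=\frac{2(1+\omega)}{\omega}\Big[\langle\bar p_i,\bar q_i\rangle-\frac{\langle E_i,E_i'\rangle}{1-\omega^2}\Big], \tag{7}$$
where
$$\bar p=\Lambda(e^az)p,\qquad\bar q=\Lambda(e^{-a}z)q,$$
$$E=(z+e^a)(A-\omega B)p,\qquad E'=(z+e^{-a})(B-\omega A)q .$$

**Step 3: bounding (7).** Put $\Delta_i=|d_{i-1}|^2+|d_i|^2$, $P_s=e^{as}p_{i+s}$ and $R_s=e^{-as}q_{i+s}$. Because the weights sum to one,
$$\langle\bar p_i,\bar q_i\rangle=\sum_s\lambda_s\langle p_{i+s},q_{i+s}\rangle-\sum_{s<t}\lambda_s\lambda_t\langle P_t-P_s,R_t-R_s\rangle .$$
The first sum is nonpositive. In the second sum, the pairs $(-1,0)$, $(0,1)$ and $(-1,1)$ have inner products $|d_{i-1}|^2$, $|d_i|^2$ and $\Delta_i+2\cosh a\,\langle d_{i-1},d_i\rangle$. Together they contribute at least
$$\big(\lambda_0\lambda_1-\lambda_1^2(\cosh a-1)\big)\Delta_i\ge\Delta_i/10,$$
since $\lambda_0\to\frac12$ and $\lambda_1\to\frac14$. Every other pair has weight at most $\varepsilon$, and its two differences are error terms by Step 1.

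For the second term of (7), note that $A_0(e^{-a})=\mu B_0(e^{-a})$ and $A(e^{-a})=\omega B(e^{-a})$. Hence
$$A-\omega B=\alpha(1-e^{-a}z^{-1})+\varepsilon f,\qquad\alpha=\frac{e^{3a/2}-\mu e^{-3a/2}}{4\cosh^2a}=\tfrac34a+O(a^2).$$
Here the first summand is $A_0-\mu B_0$. The polynomial $f$ vanishes at $e^{-a}$, has exponents in $[-N-1,N]$, and has absolute coefficient sum at most $K$. Thus $E_i=\alpha(d_i+e^ad_{i-1})+\varepsilon h_i$ for an error term $h$, and
$$|E_i|^2\le3a^2\Delta_i+2\varepsilon^2|h_i|^2 .$$
The same computation with $-a$ in place of $a$ bounds $E'$, with an error term $h'$. Since $1-\omega^2\ge\varepsilon=30a^2$,
$$\frac{|\langle E_i,E_i'\rangle|}{1-\omega^2}\le\frac{\Delta_i}{10}+\varepsilon\big(|h_i|^2+|h_i'|^2\big).$$

The two multiples of $\Delta_i$ cancel, and the prefactor in (7) is at most $5$. Let $H_i$ be the concatenation of the boundedly many error terms that occurred. We have proved
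$$Q_{2a}(y_i,y_{i+2})\le150a^2|H_i|^2\qquad(2N\le i\le k-2N). \tag{8}$$

**Step 4: absorbing the errors.** Let $c_s=e^{2as}$ for $s\le0$ and $c_s=e^{-2a(s-1)}$ for $s\ge1$. For $N\le j\le r-N$, set
$$\eta_j=7\,\big(c_{j-l}H_{2l}\big)_{N\le l<r-N},\qquad w_j=(y_{2j},\eta_j).$$
From $\eta_j$ to $\eta_{j+1}$, each component with $l\ne j$ is multiplied by $e^{\pm2a}$, while the component $l=j$ is unchanged. Therefore
$$Q_{2a}(\eta_j,\eta_{j+1})=-196\sinh^2a\,|H_{2j}|^2 .$$
By (8), $w_N,\dots,w_{r-N}$ is a $2a$-chain with $r-2N$ steps.

**Step 5: the two ends.** For $i\le4N$, the norm $|x_i|$ is comparable to $|x_0|$, and $|x_{i+1}-x_i|\le Ka|x_0|$. With errors measured by the absolute coefficient sum,
$$A+B=\tfrac12(1+z^{-1})+O(a),\qquad A-B=\frac{\sinh(3a/2)}{2\cosh^2a}(1-z^{-1})+O(a^2).$$
As $\sqrt{(1+\omega)/(1-\omega)}\le K/a$, this gives $|y_{2N}-(x_{2N},0)|\le Ka|x_0|$.

Next, write each error term as $f(z)p$. Cauchy–Schwarz and (5) give
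$$|\eta_N|^2\le K\sum_ie^{-2ai}|p_i|^2\le Ka|x_0|^2 .$$
Thus $w_N=(x_{2N}+u,\,v)$ with $|u|\le Ka|x_0|$ and $|v|^2\le Ka|x_0|^2$.

Let $x(t)$, for $0\le t\le T_0=2Na\in[2,3]$, interpolate $x_0,\dots,x_{2N}$ as in Lemma 2. The path
$$\Gamma(t)=\big(x(t)+tu/T_0,\ tv/T_0\big)$$
joins $(x_0,0)$ to $w_N$. It satisfies
$$|\dot\Gamma|^2\le(1+Ka)|x(t)|^2,\qquad|\Gamma|\ge(1-Ka)|x(t)|.$$
By Lemma 3, it can be cut into $\lceil(1+Ka)T_0/\operatorname{gd}2a\rceil\le N+K$ steps of a $2a$-chain.

The same argument joins $w_{r-N}$ to $(x_k,0)$, using the representations $g(z)q$ and the second half of (5). The total number of steps is at most $r+K$. This completes the proof of Theorem 1(ii). ∎

### A.4 Proof of Theorem 1(i) and (iii)

For (i), the lower bounds hold by the definition of $\ell$. Part (ii) gives $\bar D_{2h}\le\frac12\bar D_h+C_0$ for all $h>0$, with $C_0$ absolute. Iterating this and applying (3), we get, for any $b,b'>0$,
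$$\bar D_b\le2^{-s}\bar D_{b/2^s}+2C_0\le2^{-s}\lceil2^sb'/b\rceil\,\bar D_{b'}+2C_0 .$$
Let $s\to\infty$ and take the infimum over $b'$. Then $\bar D_b\le\ell(F)/b+2C_0$. Taking $b=a$ and $b=2a$ proves (i).

For (iii), first let $F$ multiply the first coordinate by $e^{ka}$ where it is positive and by $e^{-ka}$ where it is negative, and fix the other coordinates. This is a $ka$-block with distortion $e^{2ka}$. By Lemma 2 and the distortion bound, its residual depth is $k$ and its monotone depth is $k/2$, with or without padding.

For the second map, choose $0<v<\min(\theta,\pi/k)$ and $u>0$ with $\cosh u=\cosh a\cos v$. Let $\zeta_1=a$, $\zeta_2=-a$ and $\zeta_3=u+\mathrm iv$. Take three centres $o_s\in\mathbb C\subseteq\mathbb R^n$, and define
$$x_j(o_s+p)=o_s+e^{j\zeta_s}p,\qquad p\in\{0,1,\mathrm i\},\quad0\le j\le k .$$
Pairs within a cluster satisfy (2). Pairs in different clusters satisfy it if the centres are far enough apart, because $Q_a(p,p)<0$ for $p\ne0$. By Lemma 1, $x_k$ extends to a map $F$ of depth at most $k$. Its distortion is $e^{2ka}$, so $D_a(F)=\bar D_a(F)=k$.

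Suppose that a padded $2a$-chain with $k/2$ steps ends at $cU(F,0)$ up to translation, where $c>0$ and $U$ is orthogonal. The first two clusters force $c=1$. On the first cluster every step then stretches by exactly $e^{2a}$, so by (2) it does not rotate. Hence $U$ fixes $\mathbb C$ pointwise.

Now consider an increment in the third cluster. Its logarithmic stretches average to $2u$. Its turning angles average to at least $2v$, since $kv<\pi$. The functions $\log\cosh$ and $-\log\cos$ are convex, so (2) and Jensen's inequality give $\cosh2u\le\cosh2a\cos2v$. However,
$$\cosh2u-\cosh2a\cos2v=2\sinh^2a\,\sin^2v>0,$$
a contradiction. ∎

### A.5 Proof of Theorem 2

Part (i) and the upper bounds in (ii) follow from (3) and the first example in A.4, which works in every dimension. For $n=1$, the $b$-blocks are the increasing maps with difference quotients in $[e^{-b},e^b]$. A composition of $k$ $a$-blocks is then a $ka$-block, so Lemma 2 and the same example give $m_1(k)=\lceil k/2\rceil$. It remains to prove the lower bounds for $n\ge2$.

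**Step 1: the target.** Write $\mathbb R^n=\mathbb C\times V$ and fix $k\ge2$. Choose a smooth periodic curve $\zeta$ in the open convex set
$$\{u+\mathrm iv:\ |v|<\pi/2,\ \cosh u<\cosh a\cos v\}$$
that passes through the three points $\pm\mathrm i(1-1/k)\theta$ and $-(1-1/k)a$. Define
$$x_j(z,y)=\big(e^{j\zeta(\log|z|)}z,\ e^{ja}y\big),\qquad x_j(0,y)=(0,e^{ja}y),\qquad0\le j\le k .$$
Slow down $\zeta$ until $k\|\zeta'\|_\infty$ is small. Then each $x_j$ is a homeomorphism. Off $V$, the Jacobian of $x_{j+1}\circ x_j^{-1}$ is
$$J=e^\zeta\big(I+O(k\|\zeta'\|_\infty)\big)\oplus e^aI,$$
so $\|J-\cosh a\;I\|\le\sinh a$. Integrating along segments and using continuity shows that these maps are $a$-blocks.

Let $F=x_k$ and $m=m_n(k)$. There is a $2a$-chain $w_0=\mathrm{Id},\dots,w_m=cUF$ on $\mathbb R^n$, where we have removed a translation.

**Step 2: straightening $V$.** We may assume that every $w_j$ is linear on $V$. To see this, use Rademacher's theorem to find $y_0\in V$ at which all the restrictions $w_j|_V$ are differentiable. Let $\log\lambda>0$ be the period of $\zeta$, and consider
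$$\xi\mapsto\lambda^s\big(w_j(y_0+\lambda^{-s}\xi)-w_j(y_0)\big),\qquad s=1,2,\dots$$
These rescalings preserve the chain condition and leave $w_0$ and $w_m$ unchanged. By Arzelà–Ascoli, a subsequence converges to a chain that is linear on $V$.

**Step 3: winding about $V$.** Interpolate by Lemma 2 to obtain injective maps $W_t$, $0\le t\le2ma$, that are linear on $V$. Put $V_t=W_t(V)$, and orient the planes $E_t=V_t^\perp$ continuously.

Choose points $\xi_\pm$ on the positive real axis of $\mathbb C$ at which $\zeta=\pm\mathrm i(1-1/k)\theta$. As $\xi$ runs along the segment from $\xi_-$ to $\xi_+$, the projection of $W_t(\xi)$ to $E_t$ never vanishes. Let $\delta(t)$ be the total signed angle that it sweeps. Then $\delta$ is continuous, and
$$\delta(0)=0,\qquad|\delta(2ma)|=2(k-1)\theta . \tag{9}$$

Let $\nu_\pm(t)\in E_t$ be the unit vectors obtained by turning the projections of $W_t(\xi_\pm)$ through a positive right angle. They are normal to the hyperplanes $P_t^\pm=V_t+\mathbb RW_t(\xi_\pm)$. For $t<t'$ in the same step, we claim that
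$$\angle\big(\nu_\pm(t),\nu_\pm(t')\big)\le\operatorname{gd}(t'-t). \tag{10}$$
Indeed, every vector of $P_t^\pm$ is a multiple of an increment of $W_t$ between two points of $V\cup\{\xi_\pm\}$. The corresponding multiple of the increment of $W_{t'}$ lies in $P_{t'}^\pm$, within angle $\operatorname{gd}(t'-t)$ by Lemma 2. So the two hyperplanes meet at an angle of at most $\operatorname{gd}(t'-t)<\pi/2$. Continuity in $t'$ fixes the signs of the normals, which proves (10).

**Step 4: the explicit bounds.** The angle between $\nu_-(t)$ and $\nu_+(t)$ is $\operatorname{dist}(\delta(t),2\pi\mathbb Z)$. By (10), it changes by at most $2\phi<\pi$ within a step. Hence $\delta$ cannot visit two consecutive multiples of $\pi$ within one step. By (9), $m\ge\lfloor2(k-1)\theta/\pi\rfloor$, so $\rho_n\ge2\theta/\pi$.

Since $\operatorname{gd}t\le t$, the same angle is 2-Lipschitz in $t$. So is $\delta$, as one sees by subdividing at times when it passes multiples of $\pi$. Thus every step changes $\delta$ by at most $4a$.

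Suppose next that during some step the planes $E_t$ stay within a small angle $\tau$ of their initial position. Identify them with the initial plane by the orthogonal polar factors of the projections. These depend continuously on $t$ and move unit vectors by $O(\tau)$. By (10), the vectors $\nu_\pm$ then stay within angle $\phi+O(\tau)<\pi$ of their starting points in a fixed plane. Such a step therefore changes $\delta$ by at most
$$2\phi+O(\tau). \tag{11}$$
For $n=2$ we have $\tau=0$ in every step. Then (9) gives $m\phi\ge(k-1)\theta$, which completes the proof of (iii). It also gives $\rho_2>1/2$, because $\phi<2\theta$.

**Step 5: strictness for $n\ge3$.** Let $\epsilon>0$ be small, and suppose that $m\le(\frac12+\epsilon)k$ for some $k\ge1/\epsilon$. Implied constants now depend only on $n$ and $L$.

The map $F$ contracts some increment by $e^{-(k-1)a}$, so $c\,e^{-(k-1)a}\ge e^{-2ma}$. Hence $w_m$ multiplies lengths in $V$ by
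$$c\,e^{ka}\ge e^{2ma-5\epsilon ka}.$$
Each step induces a linear map between consecutive images of $V$, with singular values at most $e^{2a}$. Comparing $(n-2)$-dimensional volumes shows that, in all but $O(\sqrt\epsilon\,k)$ steps, every singular value is at least $e^{2a-\sqrt\epsilon}$.

In these good steps, (2) shows that each vector of the current image of $V$ turns by $O(\epsilon^{1/4})$. The interpolants in Lemma 2 are nonnegative combinations of the endpoints, so $V_t$ and $E_t$ also stay within angle $O(\epsilon^{1/4})$. Using (11) for the good steps and the bound $4a$ for the others, (9) gives
$$2(k-1)\theta\le m\big(2\phi+O(\epsilon^{1/4})\big)+O(\sqrt\epsilon\,k).$$
Dividing by $k$ yields $2\theta\le\phi+O(\epsilon^{1/4})$. This is false for sufficiently small $\epsilon$, so $\rho_n>1/2$. ∎

### A.6 Proof of Theorem 3

The lower bound is (3). For the upper bound, use $x$, $y$ and $T$ from A.1, now for a chain in $\mathbb R^n$. Since $L\ge0.7$, we have $4\mu^2<0.92$.

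Let $\Pi$ be a uniformly random orthogonal projection of rank $\lfloor n/2\rfloor$, let $\Pi'=I-\Pi$, and let $U$ be an independent uniformly random orthogonal matrix. Define $w_0=x_0$, $w_{r+1}=Ux_k$ and
$$w_j=2\mu\big(e^{-2a(j-1)}\Pi x+e^{2a(j-1)-T}\Pi'Uy\big),\qquad1\le j\le r .$$
The middle steps have $Q_{2a}=0$ exactly, because the ranges of $\Pi$ and $\Pi'$ are orthogonal.

For fixed vectors $p,q$ and $0<\epsilon<1$, each of the inequalities
$$\big|\langle p,\Pi q\rangle-\tfrac12\langle p,q\rangle\big|\le\epsilon|p||q|,\qquad|\langle p,Uq\rangle|\le\epsilon|p||q|$$
fails with probability at most $Ke^{-\epsilon^2n/K}$, where $K$ is absolute. The first is the Johnson–Lindenstrauss estimate [16] together with polarization. The second is concentration on the sphere.

Apply these estimates a bounded number of times, conditioning on the other matrix each time. For a fixed pair of points, outside an event of probability $Ke^{-\epsilon^2n/K}$,
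$$Q_{2a}(w_0,w_1)\le|x_0|^2+4\mu^2|x|^2-2\cosh a\,\langle x_0,x\rangle+O_L(\epsilon)|x|^2\le\big(4\mu^2-1+O_L(\epsilon)\big)|x|^2 .$$
The last step satisfies the same bound with $y$ in place of $x$. Choose $\epsilon$, depending only on $L$, so that both bounds are negative. If $c_L$ is small enough, a union bound over all pairs in $X$ gives one choice of $\Pi$ and $U$ for which $w_0,\dots,w_{r+1}$ is a $2a$-chain. ∎

## B Limitations

We do not determine the exact value of $\rho_n(L)$ for $n\ge2$, nor whether one extra block suffices in Theorem 1(ii) when $L<1/2$. For small $L$, our construction increases the width by a factor proportional to the depth. The padded results concern the map on zero-padded inputs, not a density on the larger space. As in [1], the results concern Lipschitz function classes rather than networks of a prescribed size, and per-channel rescalings are not treated as free.
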